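# Stochastic Recursive Momentum Finds the Optimal Policy with Any Step Size, and What It Pays for Not Restarting

Claude

*Autonomous unpublished manuscript*

## Abstract

STORM-PG (Yuan et al., 2020) replaces the restarts of variance-reduced policy gradient by a moving average. Its known guarantees require tuned hyperparameters and a bound on the variance of the importance weights that fails for softmax policies. We analyze the unmodified algorithm with tabular softmax policies, on finite-horizon problems with state coverage and no ties. For every step size $\eta>0$, every averaging parameter $\alpha\in(0,1]$ and every batch size, the last iterate converges almost surely to the optimal policy at rate $t^{-1+o(1)}$. With state set $\mathcal S$ and $K$ actions, the regret is asymptotic to $|\mathcal S|(1-1/K)\,\eta^{-1}\log t$. For $\alpha=0$ the method can converge to the worst policy. In expectation, however, the moving average is no substitute for restarts. On bandits its expected error decays like $(\log t)^{-1+o(1)}$ in the worst case, whereas any periodic restart gives a polynomial rate.

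## 1 Introduction

Variance-reduced policy gradient methods correct an old gradient estimate using new trajectories. The policy has moved in the meantime, so the correction carries an importance weight. SVRPG (Papini et al., 2018) and SRVRPG (Xu et al., 2020) limit the accumulated error by restarting the estimate periodically. Yuan et al. (2020) used the recursive momentum of Cutkosky and Orabona (2019) instead. They gave an $O(\epsilon^{-3})$ bound for reaching a stationary point, and they reported that their method, STORM-PG, is insensitive to its hyperparameters.

Their theorem does not explain this insensitivity. It takes $\alpha$ of order $\eta^2$, while their experiments use $\eta=0.01$ with $\alpha=0.9$ or $0.79$. It also assumes that the importance weights have uniformly bounded variance. Later analyses keep that assumption (Ding et al., 2022) or change the algorithm, by truncating steps (Zhang et al., 2021), normalizing them (Barakat et al., 2023), or sampling defensively (Paczolay et al., 2026; Cesani et al., 2026). This leaves open whether the original recursion works without tuning, and whether anything is lost by never restarting.

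The closest earlier work concerns plain REINFORCE. Mei et al. (2024) proved almost sure convergence with any constant step size on bandits without ties, with an $O(\log t/t)$ bound on the averaged error. Robertson et al. (2025) extended convergence to ties and finite-horizon MDPs. We borrow their idea of comparing the drift of a logit with its noise. Their proofs use bounded increments, which STORM-PG does not have: a long step creates an exponentially large weight, which can create an exponentially longer step.

**Our Contributions.**

- We prove almost sure convergence of STORM-PG to the optimal policy for all hyperparameters with $\alpha>0$, with no assumption on the weights (Theorem 10).
- We determine the last-iterate exponent and the exact regret constant. The constant does not depend on the rewards, the transitions, $\alpha$ or the batch sizes. To our knowledge both statements are new at arbitrary step sizes even for REINFORCE. For two arms and small steps, the coefficient $1/(2\eta)$ appears in an upper bound of Baudry et al. (2025).
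- We show that removing restarts can slow convergence in expectation from polynomial to logarithmic, and we find the sharp exponent on bandits (Theorems 12 and 13). This happens for arbitrarily small $\eta$, including the regime $\alpha\asymp\eta^2$.

| Analysis | Importance weights | Hyperparameters | Guarantee |
|---|---|---|---|
| Yuan et al. (2020) | variance assumed bounded | tuned | stationary, $O(\epsilon^{-3})$ |
| Ding et al. (2022), with a log barrier | variance assumed bounded | tuned | optimal, $\tilde O(\epsilon^{-4.5})$ |
| Zhang et al. (2021) | controlled by truncation | tuned | optimal, $\tilde O(\epsilon^{-2})$ |
| Mei et al. (2024), Robertson et al. (2025) | none | arbitrary | optimal almost surely |
| This paper | unrestricted | arbitrary | optimal almost surely, $\epsilon^{-1+o(1)}$ |

*Table 1. The first three rows are finite-time bounds. The last two are asymptotic statements for a fixed problem.*

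**Notational Conventions.** We write $|\cdot|$ for the $\ell_1$ norm and $\xi(s)$ for the block $\xi(s,\cdot)$. The $\sigma$-field $\mathcal F_t$ is generated by the batches drawn before iteration $t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Positive constants $C,c$ may change between lines. They depend on the MDP and the hyperparameters, but never on the current iterate.

**Organization.** Sections 2–4 give the setting, the algorithm and the assumptions. Section 5 states the lemmas and theorems. Section 6 proves the upper bounds, Section 7 proves the lower bounds, and Section 8 discusses limitations. The lemmas are proved in Appendix A.

## 2 Policy Gradient Preliminaries

### 2.1 Softmax Policy

The MDP has a finite state set $\mathcal S$, $K\ge2$ actions, bounded and possibly random rewards, and a discount $\gamma\in(0,1]$. The states are ordered, and every transition leads to a later state or ends the episode. Episodes have at most $H$ steps. Every finite-horizon MDP has this form once the time index is included in the state.

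The policy is $\pi_\xi(a\mid s)\propto e^{\xi(s,a)}$. Its expected discounted return is $L(\xi)$, and the optimal return is $L^*$. Let $Q^\pi,V^\pi$ be the value functions, let $\nu^\pi(s)=\sum_h\gamma^h\Pr(s_h=s)\le1$, and let $\Delta(s,a)=V^*(s)-Q^*(s,a)$. We use two standard identities (see Agarwal et al., 2021). For $\pi=\pi_\xi$,

$$
\frac{\partial L}{\partial\xi(s,a)}=\nu^\pi(s)\pi(a\mid s)\big(Q^\pi(s,a)-V^\pi(s)\big),\qquad
L^*-L(\xi)=\sum_{s,a}\nu^\pi(s)\pi(a\mid s)\Delta(s,a).\tag{1}
$$

### 2.2 GPOMDP Estimator

For a trajectory $\tau$ drawn under $\xi'$ and constant baselines $b_h$, define

$$
d^{\xi'}(\xi;\tau)=\sum_{h=0}^{H-1}\Big(\prod_{l\le h}\frac{\pi_\xi(a_l\mid s_l)}{\pi_{\xi'}(a_l\mid s_l)}\Big)\Big(\sum_{l\le h}\nabla\log\pi_\xi(a_l\mid s_l)\Big)(\gamma^hr_h-b_h).\tag{2}
$$

After the episode ends, rewards and scores are zero and ratios are one. This estimator has mean $\nabla L(\xi)$. We write $d(\xi;\tau)$ when $\xi'=\xi$.

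## 3 STORM-PG Algorithm

Put $\beta=1-\alpha$. The algorithm starts at $\xi_0$ and takes $g_0$ to be the mean of $d(\xi_0;\cdot)$ over $S_0$ trajectories. It updates $\xi_{t+1}=\xi_t+\eta g_t$. At each $t\ge1$ it draws $\tau_1,\dots,\tau_B$ under $\xi_t$ and sets

$$
g_t=\beta g_{t-1}+D_t,\qquad D_t=\frac1B\sum_{i=1}^B\Big[d(\xi_t;\tau_i)-\beta\,d^{\xi_t}(\xi_{t-1};\tau_i)\Big].\tag{3}
$$

This is Algorithm 1 of Yuan et al. (2020). The case $\alpha=1$ is plain policy gradient.

The version *with restarts of period $\ell$* recomputes $g_t$ from $S_0$ fresh trajectories whenever $\ell$ divides $t$. With $\alpha=0$ this is the SRVRPG recursion. Unless stated otherwise, $\alpha>0$ and there are no restarts.

We write $\pi_t,Q_t,V_t,\nu_t$ and $\nabla_t=\nabla L(\xi_t)$ for the quantities at $\xi_t$.

## 4 Definitions and Assumptions

**Definition 1.** The error at time $t$ is $\mathrm{err}_t=L^*-L(\xi_t)$, and the regret is $\sum_{t<T}\mathrm{err}_t$.

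**Assumption 2 (Coverage).** There is $\nu_{\min}>0$ such that $\nu^\pi(s)\ge\nu_{\min}$ for all $\pi$ and $s$.

**Assumption 3 (No ties).** At each state the values $Q^*(s,a)$ are distinct. We let $\Delta_0$ be the smallest difference between two of them at any state.

Coverage holds when the initial distribution has full support, as is usually assumed for softmax policies. Assumption 3 holds for Lebesgue-almost every table of mean rewards. Neither assumption restricts the iterates or the weights.

## 5 Convergence Analysis

Fix a state $s$ and number its actions in decreasing order of $Q^*(s,\cdot)$. For $t\ge1$ define the $\mathcal F_t$-measurable quantities

$$
G_t=|g_{t-1}|,\qquad G_t^s=|g_{t-1}(s)|,\qquad m_t=1-\max_a\pi_t(a\mid s),\qquad\mu_t=m_t+m_{t-1}.
$$

Thus $\eta G_t$ is the length of the last step, and $m_t$ measures how random the policy is at $s$. Let $\zeta_t=D_t-\mathbb E_tD_t$.

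**Lemma 4.** For $t\ge1$ the following hold.

(a) $\mathbb E_tD_t=\nabla_t-\beta\nabla_{t-1}$ and $|D_t|\le Ce^{CG_t}$. The sum of the logits at each state is constant in time.

(b) $\mathbb E_t|D_t(s,a)|\le C\big(\pi_t(a\mid s)+\pi_{t-1}(a\mid s)\big)$ and $\mathbb E_t|D_t(s)|\le C\mu_t$. In particular, $\mathbb E_t|D_t|\le C_0$ for a constant $C_0$.

(c) For $u\ge t$,

$$
\xi_u=\xi_t+\frac\beta\alpha(1-\beta^{u-t})(\xi_t-\xi_{t-1})+\frac\eta\alpha\sum_{t\le j<u}(1-\beta^{u-j})D_j.\tag{4}
$$

Call $t$ *quiet* if $G_t\le G_*:=1+2C_0/\alpha$. At any other time, $\mathbb E_tG_{t+1}\le(1-\alpha/2)G_t$. If $\sigma$ is the first quiet time after $t$, it follows that

$$
\mathbb E_t\big[G_{t+k}\mathbf 1\{\sigma>t+k\}\big]\le C(1-\alpha/2)^k(1+G_t).
$$

Summing this bound, and using it with Markov's inequality, gives

$$
\mathbb E_t\sum_{t\le u<\sigma}G_u\le C(1+G_t),\qquad\mathbb E_t[\sigma-t]\le C\log(2+G_t).\tag{5}
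$$

In particular, there are almost surely infinitely many quiet times.

Fix a quiet stopping time $t_0$. The estimates below are conditional on $\mathcal F_{t_0}$. Define

$$
N_t=\sum_{t_0\le u<t}m_u,\qquad\mathcal T_n=\{t\ge t_0:N_t\le n\},\qquad z_t=\eta\sum_{t_0\le u<t}\nabla_u(s).
$$

Here $N_t$ serves as a clock for the state $s$, and $z_t$ is the accumulated drift of its logits. For $n\ge2$, Lemma 4(b) and the inequality $G^s_{t+1}\le\beta G^s_t+|D_t(s)|$ give

$$
\sum_{t\in\mathcal T_n}\mu_t\le3n,\qquad\mathbb E\sum_{t\in\mathcal T_n}(G^s_t+G^s_{t+1})\le Cn.\tag{6}
$$

The estimation error $e_t=g_t-\nabla_t$ satisfies $e_t=\beta e_{t-1}+\zeta_t$. Summing this recursion gives

$$
|\xi_t(s)-z_t|\le|\xi_{t_0}(s)|+C+\frac\eta\alpha\max_{t_0\le j<t}\Big|\sum_{u=t_0}^j\zeta_u(s)\Big|.\tag{7}
$$

We need the last term to be $o(N_t)$. The next lemma shows that long steps occupy a small share of the clock.

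**Lemma 5.** For all large $y$, all $p\in(0,2]$ and all $n\ge2$,

$$
\mathbb E\sum_{t\in\mathcal T_n}\mu_t\mathbf 1\{G_t>y,\ \mu_t\le p\}\le Cn\Big(\frac1y+\frac p{\log\log y}\Big).
$$

A large weight requires the probability of some action to collapse in one step. After such a collapse, the action tends to remain improbable.

**Lemma 6.** Let $x$ be large. Suppose that $G_t\le x^2$ and $\pi_t(a'\mid s')<e^{-x}\pi_{t-1}(a'\mid s')$. Given $\mathcal F_t$, with probability at least $3/4$ we have $\pi_u(a'\mid s')\le x^{-2}$ for all $t\le u\le t+x^2$.

Together these two lemmas control the noise.

**Lemma 7.** For all large $n$,

$$
\text{(a)}\quad\mathbb E\sup_{t\in\mathcal T_n}\Big|\sum_{u=t_0}^t\zeta_u(s)\Big|\le\frac{Cn}{\log\log\log n},
$$

$$
\text{(b)}\quad\mathbb E\sup_{t\in\mathcal T_n}\Big|\sum_{u=t_0}^t\zeta_u(s)\mathbf 1\{\mu_u\le1/n\}\Big|\le\frac{Cn}{\log^2n}.
$$

**Remark 8.** The square in (b) is what gives almost sure convergence. Lemma 5 alone yields a factor $1/\log n$, which is not summable over dyadic $n$. The extra logarithm comes from Lemma 6.

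The last lemma is deterministic. It shows that small relative noise drives the policy into the region where (b) applies.

**Lemma 9.** There is a constant $E_0\ge1$ with the following property. Let $E\ge E_0$, and suppose that for all $t_0\le u\le t$,

$$
\max_a|Q_u(s,a)-Q^*(s,a)|\le\Delta_0/4,\qquad|\xi_u(s)-z_u|\le E.
$$

Then $1-\pi_t(1\mid s)\le Ke^{CE-cN_t}$.

We can now state the main result.

**Theorem 10.** Let Assumptions 2 and 3 hold. For every $\xi_0$, $\eta>0$, $\alpha\in(0,1]$ and $B,S_0\ge1$, the policies of STORM-PG converge almost surely to the optimal policy. Moreover, almost surely,

$$
\mathrm{err}_t=t^{-1+o(1)},\qquad\lim_{T\to\infty}\frac1{\log T}\sum_{t<T}\mathrm{err}_t=\frac{|\mathcal S|\,(K-1)}{K\eta}.
$$

**Corollary 11.** Almost surely, as $\epsilon\to0$, every iterate after the first $\epsilon^{-1+o(1)}$ trajectories satisfies both $\mathrm{err}_t\le\epsilon$ and $|\nabla_t|\le\epsilon$.

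These rates begin after a random time that depends on the problem, so they do not conflict with minimax lower bounds. The next two theorems measure the effect of that delay on the expected error.

**Theorem 12.** Consider a bandit ($|\mathcal S|=H=1$) with distinct mean rewards, and any $\xi_0,\eta,B,S_0$.

(a) For every $\alpha\in(0,1]$ and $p\in(0,1)$, $\ \mathbb E\,\mathrm{err}_t=O\big((\log t)^{-p}\big)$.

(b) With restarts of any fixed period and any $\alpha\in[0,1]$, $\ \mathbb E\,\mathrm{err}_t=O(t^{-c})$ for some $c>0$.

**Theorem 13.** Consider two arms with deterministic rewards $1$ and $1/2$, zero baseline, $\xi_0=0$, any $B,S_0$, and no restarts.

(a) If $\alpha=0$, then for every $\eta>0$ the policy converges to the worse arm with positive probability.

(b) If $\eta\le1$ and $0<\alpha\le\eta/100$, then for infinitely many $t$,

$$
\mathbb E\,\mathrm{err}_t\ge\frac1{\log t\,(\log\log t)^C}.
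$$

(c) If $\eta\le1/8$ and $\alpha=1$, then $\mathbb E\,\mathrm{err}_t\le4/(\eta t)$ for all $t\ge1$.

Thus no exponent $p>1$ is possible in Theorem 12(a).

## 6 Proof of Main Results

### 6.1 Proof of Theorem 10 and Corollary 11

We argue by backward induction on the states. Suppose that the policy converges almost surely to the optimal action at every state after $s$. Then $Q_t(s,\cdot)\to Q^*(s,\cdot)$.

Let $t_0$ be the first quiet time after a given integer. Let $\Omega$ be the event that the first condition of Lemma 9 holds for all $u\ge t_0$. As the integer varies, these events cover almost all outcomes, so it suffices to work on $\Omega$.

**Step 1: windows.** Fix a small $\delta>0$ and a large $n_0$ with $\delta n_0\ge\max\{|\xi_{t_0}(s)|,E_0\}$. Put $n_i=2^in_0$. Window $0$ is $\mathcal T_{n_0}$, and window $i\ge1$ is $\mathcal T_{n_i}\setminus\mathcal T_{n_{i-1}}$. A time $t$ in window $i$ is a *failure* if the sum of $\zeta_u(s)$ from the start of that window through $t$ has norm greater than $\delta n_i$.

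Suppose that $t$ lies in window $i$ and that no earlier time is a failure. By (7),

$$
|\xi_u(s)-z_u|\le C_1\delta n_i\qquad(t_0\le u\le t),\tag{8}
$$

where $C_1\ge1$ does not depend on $\delta$. If $i\ge1$, then $N_{t-1}\ge n_i/2-1$. Apply Lemma 9 at $t$ and at $t-1$, with $E=C_1\delta n_i$. For $\delta$ small and $n_0$ large, on $\Omega$ this gives

$$
\max\{1-\pi_t(1\mid s),\ \mu_t\}\le e^{-cn_i}\le1/n_i.\tag{9}
$$

By Lemma 7(a), a failure in window $0$ has probability at most $C/(\delta\log\log\log n_0)$. In window $i\ge1$, up to and including the first failure, (9) shows that the partial sums are increments of the process in Lemma 7(b) with $n=n_i$. Hence

$$
\Pr(\Omega\text{ and some failure})\le\frac C{\delta\log\log\log n_0}+\sum_{i\ge1}\frac C{\delta\log^2(2^in_0)}.
$$

The right side tends to zero as $n_0\to\infty$. Almost surely on $\Omega$, therefore, every small rational $\delta$ admits an integer $n_0$ for which no failure occurs.

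**Step 2: convergence.** Suppose that $N_t$ were bounded. Since $|\nabla_u(s)|\le Cm_u$, the sequence $z_t$ would be bounded, and by (8) so would $\xi_t(s)$. Then $m_t$ would be bounded below, which forces $N_t\to\infty$, a contradiction.

So $N_t\to\infty$, and (9) gives $\pi_t(1\mid s)\to1$. This completes the induction. Since $\delta$ was arbitrary, (8) also gives

$$
\xi_t(s)=z_t+o(N_t).\tag{10}
$$

**Step 3: the rate.** For $a\ne1$ define

$$
U_a(t)=\eta\sum_{u<t}\nu_u(s)\pi_u(a\mid s)\Delta(s,a),\qquad U=\sum_{a\ne1}U_a.
$$

Then $U(t)$ is of the same order as $N_t$. Since $Q_u(s,a)-V_u(s)\to-\Delta(s,a)$ and the coordinates of $z_t$ sum to zero, (1) and (10) give

$$
\xi_t(s,a)=-U_a+o(U)\quad(a\ne1),\qquad\xi_t(s,1)=U+o(U).
$$

Consequently,

$$
U_a(t+1)-U_a(t)=\exp\big(-U(t)-U_a(t)+o(U(t))\big).\tag{11}
$$

Fix $\theta>0$ and $a,b\ne1$. At all large times when $U_a-U_b>\theta U$, the difference $U_a-U_b$ decreases, by (11). Its increments are bounded and $U$ is increasing, so $U_a-U_b\le\theta U+O(1)$. It follows that $U_a=U/(K-1)+o(U)$. With $\lambda=K/(K-1)$,

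$$
U(t+1)-U(t)=e^{-(\lambda+o(1))U(t)}.
$$

For each $\theta\in(0,1)$, the increments of $e^{(\lambda+\theta)U}$ are eventually at least $1$, and those of $e^{(\lambda-\theta)U}$ are eventually at most $1$. Hence $U(t)\sim\lambda^{-1}\log t$, and the increments of $U$ are $t^{-1+o(1)}$.

By (1), the regret is the sum of $U/\eta$ over the states. This proves the theorem. The corollary follows because $|\nabla_t|\le C\,\mathrm{err}_t$. ∎

### 6.2 Proof of Theorem 12

In a bandit, $Q_t=Q^*$ and $G_t=G_t^s$. Fix $\delta$ as in Step 1, and assume that $\log t_0\le n_0$.

Suppose that $t$ lies in window $i$ with no earlier failure. By (8), $|\xi_u|\le Cn_i$, and so $m_u\ge e^{-Cn_i}$, for $t_0\le u\le t$. Since $N_t\le n_i$,

$$
\log t\le Cn_i.\tag{12}
$$

Combining this with (9), if no failure ever occurs then

$$
\mathrm{err}_t\le Ct^{-c}\qquad\text{whenever }\log t>Cn_0.\tag{13}
$$

**(a)** Let $P_i$ be the probability that the first failure is in window $i$. We already have $P_0\le C/\log\log\log n_0$. For $i\ge1$, split the sum in window $i$, up to the first failure, into two parts.

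- The terms with $G_u\le1$ are bounded martingale differences, with total conditional variance at most $Cn_i$. Freedman's inequality bounds the probability of a deviation of order $\delta n_i$ by $Ce^{-cn_i}$.
- The other terms have expected total norm at most $Ce^{-cn_i}\,\mathbb E\sum_{u\in\mathcal T_{n_i}}G_u\le Cn_ie^{-cn_i}$, by Lemma 4(b), (9) and (6).

Hence $P_i\le Ce^{-cn_i}$ for $i\ge1$.

Now divide the run into attempts. This affects only the analysis. An attempt starts at a quiet time $t_0$ and uses

$$
n_0=\max\{n_*,\ (|\xi_{t_0}|+\log t_0)/\delta\},
$$

where $n_*$ is a large constant. After a failure, the next attempt starts at the next quiet time, with a new value $n_0'$. By (5), (6) and (12),

$$
\mathbb E\big[n_0'\,\mathbf 1\{\text{first failure in window }i\}\big]\le Cn_i,
$$

with $C$ independent of $n_*$. For $n_*$ large, Hölder's inequality gives

$$
\mathbb E\big[(n_0')^p\,\mathbf 1\{\text{failure}\}\big]\le\sum_{i\ge0}(Cn_i)^pP_i^{1-p}\le\tfrac12n_0^p.
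$$

The value $n_0$ of the first attempt has finite mean, by (5). Summing the geometric series shows that some attempt almost surely succeeds, and that its value $\bar n$ satisfies $\mathbb E\,\bar n^p<\infty$. By (13),

$$
\mathbb E\,\mathrm{err}_t\le Ct^{-c}+C\Pr(C\bar n\ge\log t)=O\big((\log t)^{-p}\big).
$$

**(b)** Applying $|D_t|\le Ce^{CG_t}$ at most $\ell$ times shows that $|g_t|$ is bounded by a deterministic constant. At restart times put $\zeta_t=g_t-\nabla_t$. Take $t_0=1$. Summing $e_t$ over each period gives

$$
\xi_t-z_t=\eta\sum_{1\le u<t}c_u\zeta_u+O(1),
$$

with deterministic coefficients $c_u\in[1,\ell]$. The differences $c_u\zeta_u$ are bounded and have conditional variance at most $C\mu_u$.

Run the window argument with these differences. By Freedman's inequality, the probability of any failure is at most $Ce^{-cn_0}$. Take $n_0$ to be a small multiple of $\log t$ and apply (13). ∎

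## 7 A Two-Armed Example

This section proves Theorem 13. Define

$$
x_t=\xi_t(2)-\xi_t(1),\quad v_t=x_{t+1}-x_t,\quad p_t=\pi_t(1)=\frac1{1+e^{x_t}},\quad q_t=p_t(1-p_t).
$$

Then $\mathrm{err}_t=(1-p_t)/2$. By (3), $v_t-\beta v_{t-1}$ is the batch average of

$$
\frac{2\eta(\beta q_{t-1}-q_t)}{p_t}\ \text{ for arm 1},\qquad\frac{\eta(q_t-\beta q_{t-1})}{1-p_t}\ \text{ for arm 2}.\tag{14}
$$

In parts (a) and (b) we work on the event that the initial batch contains only arm 2. This event has probability $2^{-S_0}$ and gives $v_0=\eta/2$.

**(a)** Suppose that only arm 2 is ever drawn. While $x_t$ increases, (14) with $\beta=1$ gives

$$
v_t\ge\frac\eta2-\eta\int_0^{1/2}\frac{1-2p}{1-p}\,dp=\eta\Big(\log2-\frac12\Big)>0.
$$

So $x_t$ grows linearly and $\sum_tp_t<\infty$. This sequence of draws therefore has probability $2^{-S_0}\prod_{t\ge1}(1-p_t)^B>0$. The mechanism is the premature commitment studied by Mei et al. (2021).

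**(b)** First follow the deterministic sequence obtained when only arm 1 is drawn from time $1$ onward. While $x_{t-1}\ge0$ and $v_{t-1}\ge\eta/4$, (14) gives

$$
v_t\ge(1-9\alpha)v_{t-1}+\eta\beta\,(q_{t-1}/q_t-1),\qquad q_{t-1}/q_t\ge1.\tag{15}
$$

For $t\le\lceil4/\eta\rceil$ this yields $v_t\ge\frac\eta2(1-45\alpha/\eta)\ge\eta/4$. Hence $x_t$ reaches $1$ by that time.

Once $x_{t-1}\ge1$, we have $q_{t-1}/q_t\ge e^{v_{t-1}\tanh(1/2)}$, and (15) gives $v_t\ge(1+\eta/3)v_{t-1}$. Also $q_{t-1}/q_t\ge e^{v_{t-1}}/4$, so eventually $v_t\ge ce^{v_{t-1}}$. For large $j$, writing $v=v_{j-1}$, these two growth bounds give

$$
\sum_{u<j}(1+x_u)\le Cv_{j-2}\le C\log v,\qquad x_j\le v+C\log v.
$$

Let $A_j$ be the event that the run follows this sequence through batch $j-1$ and that the first draw of batch $j$ is arm 1. Since $p_u\ge e^{-x_u}/2$,

$$
\Pr(A_j)\ge e^{-v}v^{-C}.
$$

On $A_j$, that first draw contributes at least $ce^v$ to the actual step $v_j$, and the other draws together contribute at least $-\eta$. Hence $x_{j+1}\ge v_j\ge X$, where $X=c'e^v$ for a constant $c'>0$.

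Suppose that the next $\lfloor e^{X/2}\rfloor$ batches contain only arm 2. While $x_t\ge0$, (14) gives $v_t\ge\beta v_{t-1}-2\eta q_{t-1}$, and so

$$
x_{t+1}\ge X-\frac{2\eta}\alpha\sum_{u=j}^{t-1}q_u.
$$

We have $q_j\le1/4$ and $q_u\le e^{-x_u}$. For large $j$, induction shows that the sum stays below $1$ and that $x_t\ge X-2\eta/\alpha$ throughout. The probability of these draws is therefore at least $1-Be^{-X/2+2\eta/\alpha}\ge1/2$.

At $t=j+\lfloor e^{X/2}\rfloor$ we conclude that $\mathrm{err}_t\ge1/4$ with probability at least $1/(X\log^CX)$. Since $X\sim2\log t$, part (b) follows.

**(c)** For one draw, the step $v$ has mean $-\eta q_t$ and second moment at most $4\eta^2q_t$. Using $e^w\le1+w+w^2$ for $|w|\le1$,

$$
\mathbb E_te^{v}\le1-\eta q_t/2,\qquad\mathbb E_te^{2v}\le1.
$$

By Jensen's inequality the same bounds hold for a batch. Put $y_t=e^{x_t}$, so that $q_t=y_t/(1+y_t)^2$ and $\mathbb E(1+y_t)^2\le4$. The Cauchy–Schwarz inequality gives

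$$
\mathbb Ey_{t+1}\le\mathbb Ey_t-\frac\eta2\,\mathbb E\frac{y_t^2}{(1+y_t)^2}\le\mathbb Ey_t-\frac\eta8(\mathbb Ey_t)^2.
$$

Hence $\mathbb Ey_t\le8/(\eta t)$. Finally, $\mathrm{err}_t\le y_t/2$. ∎

## 8 Final Remarks

Under Assumptions 2 and 3, any positive amount of averaging makes the recursive estimator converge to the optimal policy, with the same leading regret as plain policy gradient. The price of not restarting is a rare cascade of growing weights, which a restart would cut off.

The results have limitations. They are asymptotic and concern tabular policies. For $\alpha=1$, convergence itself is known under weaker assumptions (Robertson et al., 2025), and we have not removed coverage or allowed ties for $\alpha<1$. The expected rates are proved only for bandits. For small $\eta$ the cascade in Theorem 13(b) is very unlikely, so it dominates the expected error only at very large times.

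## A Proof of Auxiliary Lemmas

### A.1 Proof of Lemma 4

The formula for the mean follows from the unbiasedness of (2). Each $\log\pi_\xi(a\mid s)$ is $2$-Lipschitz in $\xi(s)$, so every weight is at most $e^{2H\eta G_t}$.

A trajectory visits $s$ at most once. If it takes action $A$ there, the $(s,a)$ coordinate of its score is $\mathbf 1\{A=a\}-\pi(a\mid s)$. These coordinates sum to zero, which proves the last claim of (a).

The same coordinate has mean absolute value $2\pi(a\mid s)(1-\pi(a\mid s))$. The sum of these values over $a$ is at most $4(1-\max_a\pi(a\mid s))$. In the weighted terms of (3), the weight converts an expectation under $\pi_t$ into one under $\pi_{t-1}$. This proves (b), even with absolute values taken term by term in (2).

Part (c) follows by unrolling (3). ∎

We will use one consequence twice. The function $\log(1-\max_a\pi_\xi(a\mid s))$ is also $2$-Lipschitz. So (4) implies, for $u\ge t$,

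$$
G^s_t\le G_*\ \text{ and }\sum_{t\le j<u}|D_j(s)|<1\quad\Longrightarrow\quad c\mu_t\le m_u\le\mu_u\le C\mu_t.\tag{16}
$$

### A.2 Proof of Lemma 5

Let $t$ be quiet and let $\sigma$ be the next quiet time. We show that

$$
\mathbb E_t\sum_{t\le u<\sigma}\mu_u\mathbf 1\{G_u>y,\ \mu_u\le p\}\le C\mu_t\Big(\frac1y+\frac p{\log\log y}\Big).\tag{17}
$$

Summing over the quiet times in $\mathcal T_n$ and using (6) then proves the lemma.

First we bound the tail of $G$. For large $w$,

$$
(G_{u+1}-w)_+\le\beta(G_u-w)_++(|D_u|-\alpha w)_+.
$$

The last term has conditional mean at most $C_0$, and by Lemma 4(a) it vanishes unless $G_u\ge c\log w$. By (5), the expected number of such times in $[t,\sigma)$ is at most $C/\log w$. Hence

$$
\mathbb E_t\sum_{t\le u<\sigma}(G_u-w)_+\le C/\log w.\tag{18}
$$

Let $\kappa$ be the first $u\ge t$ with $\sum_{j=t}^u|D_j(s)|\ge1$. For $u\le\kappa$, (16) gives $\mu_u\le C\mu_t$. By (5), these times contribute at most $C\mu_t/y$ to (17).

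The times after $\kappa$ contribute at most

$$
p\;\mathbb E_t\sum_{t\le j<\sigma}\mathbf 1\{j\le\kappa\}\,|D_j(s)|\cdot\#\{j<u<\sigma:G_u>y\}.
$$

Given $\mathcal F_{j+1}$, (5) bounds the mean of the count by $C\min\{(1+G_{j+1})/y,\ \log(2+G_{j+1})\}$. Since $G_{j+1}\le Ce^{CG_j}$, this is at most

$$
\omega_j:=C\min\{e^{CG_j}/y,\ 1+G_j\},
$$

which is $\mathcal F_j$-measurable. Also $\mathbb E_j|D_j(s)|\le C\mu_t$ for $j\le\kappa$. The contribution is therefore at most $Cp\,\mu_t\,\mathbb E_t\sum_{t\le j<\sigma}\omega_j$.

Take $w$ to be a small multiple of $\log y$. If $G_j\le2w$, then $\omega_j\le Cy^{-1/2}$. Otherwise $\omega_j\le C(G_j-w)_+$. By (5) and (18), $\mathbb E_t\sum_j\omega_j\le C/\log\log y$. This proves (17). ∎

### A.3 Proof of Lemma 6

The function $\xi\mapsto\log\pi_\xi(a'\mid s')$ is concave, and it decreases from $\xi_{t-1}$ to $\xi_t$. It is therefore at most $-x$ on the whole ray $\xi_t+\lambda(\xi_t-\xi_{t-1})$, $\lambda\ge0$.

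Put $t'=t+\lceil\sqrt x\rceil$. By Markov's inequality, with probability $1-O(x^{-1/4})$,

$$
\sum_{t\le j<t'}|D_j|\le x^{3/4}.
$$

On this event, (4) places $\xi_u$ within $Cx^{3/4}$ of the ray for $t\le u\le t'$. Hence $\pi_u(a'\mid s')\le e^{-x/2}$ at these times. Moreover, $G_{t'}\le\beta^{\sqrt x}x^2+x^{3/4}\le2x^{3/4}$.

Sort the logits of $s'$ at time $t'$. The logit of $a'$ lies at least $x/2-\log K$ below the largest. So somewhere between them, two consecutive logits differ by at least $y=x/(3K)$. Let $I$ be the set of actions below this gap, so that $a'\in I$. Define

$$
Z_u=\sum_{a\in I}|\xi_u(s',a)-\xi_{t'}(s',a)|.
$$

The sum of all logits at $s'$ is conserved, so the average logit outside $I$ moves by at most $Z_u$. It follows that

$$
\pi_u(I\mid s')\le Ke^{-y+2Z_u}.
$$

As long as $\sum_{t'\le j<u}\sum_{a\in I}|D_j(s',a)|<1$, (4) gives $Z_u\le Cx^{3/4}$, and hence $\pi_u(I\mid s')\le e^{-y/2}\le x^{-2}$. The same bound holds at $u=t'-1$.

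By Lemma 4(b), until that sum reaches $1$, each of its increments has conditional mean at most $Ce^{-y/2}$. So it reaches $1$ within $x^2$ steps with probability at most $Cx^2e^{-y/2}$. Both exceptional probabilities tend to zero as $x\to\infty$. ∎

### A.4 Proof of Lemma 7

Put $x=(\log n)/(2H)$. Say that a pair $(s',a')$ *drops* at time $t$ if $\pi_t(a'\mid s')<e^{-x}\pi_{t-1}(a'\mid s')$. This event is $\mathcal F_t$-measurable, and it requires $G_t^{s'}>x/(2\eta)$.

Split $D_t(s)$ into two parts. The *heavy* part consists of the weighted terms in (2) whose trajectory prefix contains a dropping pair. The *light* part is the rest.

The light part has norm at most $Ce^{Hx}=C\sqrt n$, and its conditional mean norm is at most $C\mu_t$. By Doob's inequality and (6), its centered partial sums contribute at most $Cn^{3/4}$ to either supremum.

Let $h_t$ be the conditional mean norm of the heavy part. Its centered partial sums contribute at most $2\,\mathbb E\sum_{t\in\mathcal T_n}h_t$, with the sum restricted to $\mu_t\le1/n$ in part (b).

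**(a)** We have $h_t\le C\mu_t\mathbf 1\{G_t>x/(2\eta)\}$. Apply Lemma 5 with $p=2$.

**(b)** Consider only the times in $\mathcal T_n$ with $\mu_t\le1/n$. Those with $G_t^s>1$ contribute at most $(C/n)\,\mathbb E\sum_tG^s_t\le C$, by (6). Those with $G_t>x^2$ contribute at most $Cn/x^2+C$, by Lemma 5.

At the remaining times no pair at $s$ drops. No state is visited twice, so a trajectory can be generated by drawing one action at every state, independently and in advance. Changing measure to $\pi_{t-1}$ and using this independence gives

$$
h_t\le C\mu_t\sum_{(s',a')\text{ drops at }t}\pi_{t-1}(a'\mid s').
$$

The pairs with $\pi_{t-1}(a'\mid s')\le x^{-2}$ contribute at most $Cn/x^2$ in total.

Now fix $(s',a')$. Call $t\in\mathcal T_n$ *critical* if this pair drops at $t$ and

$$
\pi_{t-1}(a'\mid s')>x^{-2},\qquad G_t\le x^2,\qquad G^s_t\le1,\qquad\mu_t\le1/n.
$$

Call a critical time $t$ *isolated* if, for all $t\le u\le t+x^2$,

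$$
\pi_u(a'\mid s')\le x^{-2}\qquad\text{and}\qquad m_u\ge c\mu_t,
$$

with $c$ as in (16).

By Lemma 6, the first condition holds with conditional probability at least $3/4$. By (16), the second can fail only if $\sum_{j\ge t}|D_j(s)|$ reaches $1$ within $x^2$ steps. By (16) and Lemma 4(b), this has conditional probability at most $Cx^2/n$. So each critical time is isolated with conditional probability at least $1/2$.

No critical time occurs in the $x^2$ steps after an isolated one. The intervals $[t,t+x^2]$ attached to isolated times are therefore disjoint, and all but possibly the last lie in $\mathcal T_n$. The interval attached to $t$ adds at least $cx^2\mu_t$ to the clock $N$. Hence

$$
\mathbb E\sum_{t\text{ critical}}\mu_t\le2\,\mathbb E\sum_{t\text{ isolated}}\mu_t\le\frac{Cn}{x^2}.
$$

Summing over the finitely many pairs proves (b). ∎

### A.5 Proof of Lemma 9

We omit $s$ from the notation. The hypothesis gives $Q_u(a)-Q_u(b)\ge\Delta_0/2$ for $a<b$. By (1) and Assumption 2, the step from $z_u$ to $z_{u+1}$ has three properties:

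1. It increases $z(1)$ by at least $c\,\pi_u(1)(1-\pi_u(1))$.
2. It changes each $z(a)$ by at most $C\pi_u(a)$, and it preserves $\sum_az(a)=0$.
3. It increases $\sum_a(K-a)z(a)$ by
$$
\eta\nu_u\sum_{a<b}(b-a)\pi_u(a)\pi_u(b)\big(Q_u(a)-Q_u(b)\big)\ge cm_u.
$$

Let $t_1$ be the first time in $[t_0,t]$ at which $\xi(1)$ exceeds every other logit by at least $5E$. Put $t_1=t$ if there is no such time.

**Before $t_1$.** For $u<t_1$ we have $\pi_u(1)\le e^{5E}(1-\pi_u(1))$. Also $z_u(1)\ge0$. If $z_u(a)\le-8E$, it follows that

$$
\pi_u(a)\le e^{-6E}\pi_u(1)\le2e^{-E}\pi_u(1)(1-\pi_u(1)).
$$

For $E_0$ large, properties 1 and 2 show that any decrease of $z(a)$ at such a time is at most $1/(2K)$ times the increase of $z(1)$. A single step changes $z(a)$ by at most $E$. Therefore

$$
z_{t_1}(a)\ge-9E-\frac{z_{t_1}(1)}{2K}\qquad(a\ne1).
$$

The coordinates sum to zero, so $z_{t_1}(1)\le18KE$, and then $|z_{t_1}|\le CE$. Property 3 now gives $N_{t_1}\le CE$. If the lead of $5E$ is never reached, the claimed bound is at least $1$ for a suitable $C$, and we are done.

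**After $t_1$.** Otherwise, at time $t_1$ the coordinate $z(1)$ exceeds every other coordinate of $z$ by at least $3E$. Whenever this holds, $\xi(1)$ leads by at least $E$, so $m_u=1-\pi_u(1)\le Ke^{-E}$. For $E_0$ large this implies $Q_u(a)<V_u$ for all $a\ne1$.

At such a time every $z(a)$ with $a\ne1$ decreases, while $z(1)$ increases by at least $cm_u$. The lead therefore persists, and

$$
\xi_t(1)-\max_{a\ne1}\xi_t(a)\ge c(N_t-N_{t_1})\ge cN_t-CE.
$$

This gives $1-\pi_t(1)\le Ke^{CE-cN_t}$. ∎
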